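\documentclass[openany]{amsbook}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs,parskip,enumitem}
\numberwithin{section}{chapter}
\numberwithin{equation}{chapter}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mass}{mass}

\begin{document}

\title{On a One Point Principle for Sharpest\\ Tail Bounds of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\dots,X_n$ be independent with $\PP(|X_k|\ge r)\le f_k(r)$, where each $f_k$ equals $1$ on $[0,1]$, and let $g$ be a polynomial. The sharpest tail bound $S(t)$ is the supremum of $\PP(|g(X)|\ge t)$ over all such variables. It is at least $B(t)$, the largest mass the variables can put on one point where $|g|\ge t$. We show that, under a decay condition on the tails, this lower bound is correct up to constants. Suppose $g$ has total degree $d$ and degree at most $m$ in each variable. For tails of Gaussian, Weibull or lognormal type,
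\[B(t)\le S(t)\le B(t/C^d),\]
where $C$ depends on $m$ and the rate of decay, but not on $n$, $d$ or the coefficients. If only $f_k(r)\le r^{-\alpha}$ is known, with $\alpha>2m$, the same holds with the right side raised to any fixed power $\theta<1-2m/\alpha$, and it fails for $\theta>1-2m/\alpha$. Matrix coefficients with $N$ columns cost a factor $N$. For scalar $d$-linear forms with $d$ fixed, a bound $S(t)\le CB(t/C)^\theta$ holds uniformly over these power tails exactly when $\alpha>2d/(d+1)$. As an application we find, up to a factor $C^d$ in the threshold, the sharpest tail bound for the trace of a Schur multiplier with coefficients of arbitrary sign and independent sub-gaussian or sub-exponential entries.
\end{abstract}

\maketitle
\tableofcontents

\chapter{Introduction}

\section{Preliminaries}\label{prelim}

Polynomials may have complex $N'\times N$ matrices as coefficients, and $\|g(x)\|$ is the operator norm. Scalar polynomials have $N=1$, and so do vector valued polynomials with the Euclidean norm. The integer $m\ge1$ bounds the degree of $g$ in each variable, and $d\ge1$ bounds its total degree. We call $g$ \emph{$d$-linear} if its variables are divided into blocks $x^1,\dots,x^d$ and it is linear in each block. In that case $m=1$.

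Besides symmetrization and the contraction principle for random signs \cite{LT}, we use four classical facts.
\begin{enumerate}[label=(\roman*)]
\item (Bernstein) A polynomial $\psi$ of one variable and degree at most $d$ satisfies $|\psi(\zeta)|\le(1+2|\zeta|)^d\max_{[-1,1]}|\psi|$ for $\zeta\in\C$.
\item (Hoeffding) For independent random signs $\sigma_i$ and real $a_i$, $\PP(|\sum a_i\sigma_i|>u\|a\|_2)\le2e^{-u^2/2}$.
\item (Bohnenblust--Hille \cite{BH}) The $\ell_{2d/(d+1)}$ norm of the coefficients of a scalar $d$-linear form is at most $C_d$ times its maximum modulus on the unit polydisc.
\item (von Bahr--Esseen \cite{BE}) For independent centered complex $\xi_i$ and $1\le\beta\le2$, $\E|\sum\xi_i|^\beta\le C\sum\E|\xi_i|^\beta$ with $C$ absolute.
\end{enumerate}

\section{Introduction to sharpest tail bounds}

A \emph{tail bound} is a nonincreasing function $f_k:[0,\infty)\to[0,1]$. We always assume
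\[f_k(1)=1.\]
Any bound that equals $1$ near the origin, such as $\min\{1,2e^{-cr^2}\}$, takes this form when the variable is rescaled. For $\K=\R$ or $\C$ and $f=(f_1,\dots,f_n)$, let $\mathcal T_\K(f)$ be the class of random vectors in $\K^n$ with mutually independent components satisfying $\PP(|X_k|\ge r)\le f_k(r)$ for all $r\ge0$. No centering or symmetry is required.

\begin{definition}
The \emph{mass} of $x\in\C^n$ is $\mass(x)=\prod_kf_k(|x_k|)$. For $t>0$, the \emph{sharpest tail bound} and the \emph{one point bound} of $g$ are
\begin{align*}
S_\K(g,t)&=\sup\{\PP(\|g(X)\|\ge t):X\in\mathcal T_\K(f)\},\\
B_\K(g,t)&=\sup\{\mass(x):x\in\K^n,\ \|g(x)\|\ge t\},
\end{align*}
with $\sup\emptyset=0$.
\end{definition}

Let $X_k$ equal $x_k$ with probability $f_k(|x_k|)$ and $0$ otherwise, independently. Then $X\in\mathcal T_\K(f)$ and $\PP(X=x)=\mass(x)$. Hence
\begin{equation}\label{trivial}
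B_\K(g,t)\le S_\K(g,t).
\end{equation}

The problem of finding sharpest tail bounds was posed by Harrison \cite{H1}, who proved the following.

\begin{theorem}[Harrison]
Let the $f_k$ be left continuous and tend to $0$, and let $V\subset\R^n$ be closed. Then $\sup_{X\in\mathcal T_\R(f)}\PP(X\in V)$ is attained by a vector $\mathscr S(f,G)$ whose components are pushed outwards as far as their tails permit inside a suitable product set $G=G^1\times\dots\times G^n$.
\end{theorem}

The set $G$ is found in \cite{H1} for finite $V$ and for monotone examples, such as polynomials with nonnegative coefficients. The motivating case, Schur multipliers with coefficients of both signs, is left open. The later bound in \cite{H2} allows dependence, but involves only the absolute values of the coefficients. The vector behind \eqref{trivial} corresponds to $G^k=\{0,x_k\}$. We will show that for polynomials these two point sets are enough, up to constants.

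The strongest earlier estimates for polynomials concern a fixed symmetric law. Here is the model result.

\begin{theorem}[Lata{\l}a \cite{La}]
If $g$ is a real $d$-linear form and $X$ is standard Gaussian, then for $p\ge2$, up to factors depending only on $d$,
\[\|g(X)\|_p\asymp\sum_{\mathcal J}p^{|\mathcal J|/2}\|g\|_{\mathcal J}.\]
The sum is over partitions $\mathcal J$ of $\{1,\dots,d\}$, and $\|g\|_{\mathcal J}$ is the Euclidean injective norm of the coefficient array with its indices grouped by $\mathcal J$.
\end{theorem}

Adamczak and Lata{\l}a \cite{AL} treated log-concave tails for $d\le3$. Meller \cite{M1} recently treated every $d$, for symmetric variables with regularly growing moments. Upper bounds for general polynomials are in \cite{AW,GSS}, and heavy tails are studied in \cite{BS}. For a given centered law such estimates can be much smaller than $S_\K$, because they use cancellation which tail bounds alone do not guarantee. Their constants depend on $d$, and the two-sided ones need all moments to be finite. The formula below uses only the values of $g$. It is uniform in the total degree, allows matrix coefficients, and applies to irregular power tails.

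\section{Different types of tail decay}

Our hypothesis is that for some $K\ge1$, $\gamma>0$ and $0<\theta\le1$,
\begin{equation}\label{D}
f_k(Kr)\le r^{-2m-\gamma}f_k(r)^\theta\qquad\text{for all }r\ge1,\ k=1,\dots,n.
\end{equation}
There are two main cases.
\begin{enumerate}[label=(\roman*)]
\item \emph{Light tails.} If $f_k(K_0r)\le f_k(r)/r$ for some $K_0\ge1$ and all $r\ge1$, then \eqref{D} holds with $\theta=\gamma=1$ and $K=K_0^{2m+1}$. This includes $\min\{1,e^{1-r^b}\}$ for every $b>0$, and $e^{-(\log_+r)^2}$.
\item \emph{Power tails.} If $f_k(r)\le r^{-\alpha}$ with $\alpha>2m$, then \eqref{D} holds with $K=1$, any $0<\theta<1-2m/\alpha$, and $\gamma=\alpha(1-\theta)-2m$.
\end{enumerate}

\begin{theorem}[One point principle]\label{main}
Assume \eqref{D}. Put $C_0=20K(1-2^{-\gamma})^{-1/2}$ and $C_1=2(1+4C_0)^2$. Let $g$ have $N$ columns, degree at most $m$ in each variable and total degree at most $d$. Then for all $t>0$,
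\begin{gather}
B_\C(g,t)\le S_\C(g,t)\le N\,B_\C\big(g(C_0\,\cdot),t/2\big)^\theta,\label{mainC}\\
B_\R(g,t)\le S_\R(g,t)\le S_\C(g,t)\le N\,B_\R\big(g,t/C_1^{\,d}\big)^\theta.\label{mainR}
\end{gather}
\end{theorem}

Neither $n$ nor $d$ appears in \eqref{mainC}. For homogeneous $g$, the factor $C_1^d$ in \eqref{mainR} is likewise a dilation of the variables by a fixed constant. For power tails the range of $\theta$ is optimal, except possibly for its endpoint.

\begin{theorem}[Optimal exponent]\label{optimal}
Let $\alpha\ge2m$, $\theta>1-2m/\alpha$ and $C\ge1$. There are tails with $f_k(r)\le r^{-\alpha}$, a real scalar polynomial $g$ of degree at most $m$ in each variable, and $t>0$, such that
\[S_\R(g,t)>C\,B_\R(g,t/C^{\deg g})^\theta.\]
\end{theorem}

So for $m=1$, a principle that is uniform in the degree holds exactly when $\alpha>2$. When the degree is fixed, the principle extends to infinite variance, and the threshold becomes the Bohnenblust--Hille exponent.

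\begin{theorem}[Fixed order]\label{fixed}
Fix $d\ge1$ and $\alpha>0$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\alpha>2d/(d+1)$.
\item There are $C,\theta>0$ such that $S_\C(g,t)\le C\,B_\R(g,t/C)^\theta$ for all $n$, all scalar $d$-linear forms $g$, all tails with $f_k(r)\le r^{-\alpha}$, and all $t>0$.
\end{enumerate}
\end{theorem}

\section{Examples of simple cases}

\textbf{Example 1:} These theorems do not give $S_\K$ exactly. The following cases show that the losses in \eqref{mainR} cannot be removed. Let every $f_k(r)$ equal $\min\{1,e^{1-r}\}$, the tail of one plus a standard exponential variable.
\begin{enumerate}[label=(\roman*)]
\item Let $g$ be the product of the averages of $d$ blocks of size $q\to\infty$. By the law of large numbers $S_\R(g,t)\to1$ for $t<2^d$, while $B_\R(g,t)\to0$ for $t>1$. So a factor exponential in $d$ is needed.
\item For $g=n^{-1}\sum x_k^m$ and $n\to\infty$, we have $S_\R(g,t)\to1$ for $t<m!$ and $B_\R(g,2)\to0$. So $C_1$ must depend on $m$.
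\item For $g=\operatorname{diag}(x_1,\dots,x_N)$, we have $B_\R=f_1(t)$ and $S_\R=1-(1-f_1(t))^N$. So a factor depending on $N$ is needed.
\item Let $g=\sum x_k^2(x_k-L)$ with $L\ge1$. Variables with values in $\{0,2L\}$ give $\PP(g(X)\ge1)\to1$ as $n\to\infty$. Yet every real point with $g>0$ has mass at most $e^{1-L}$. So $|g|$ cannot in general be replaced by $g$.
\end{enumerate}

\textbf{Example 2:} The $d$-linear Schur multiplier \cite{Sk} with real symbol $a$ sends square matrices $x^1,\dots,x^d$ to
\[\mathfrak M(x^1,\dots,x^d)=\sum_{j_1,\dots,j_{d+1}}a_{j_1\dots j_{d+1}}\,x^1_{j_1j_2}\cdots x^d_{j_dj_{d+1}}E_{j_1j_{d+1}},\]
where the $E_{ij}$ are the matrix units. This is a $d$-linear polynomial in the entries, so theorem~\ref{main} applies whatever the signs of $a$. Section~\ref{schur} makes the answer explicit.

\chapter{Polynomials of mutually independent random variables}

\section{Overview}

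Theorem~\ref{main} will follow from an inequality for arbitrary independent variables.

\begin{theorem}\label{ineq}
Let $X_1,\dots,X_n$ be independent complex random variables. Let $w_k:[0,\infty)\to[1,\infty]$ be nondecreasing with $w_k(0)=1$, and let $s_k\in(0,\infty)$ satisfy
\begin{equation}\label{moments}
\E\,|X_k|^{2a}w_k(|X_k|)\le s_k^{2a},\qquad a=1,\dots,m.
\end{equation}
For $0<\eps<1$ and $1\le W<\infty$, put $R_k=5s_k/\eps$, $\Lambda=(1+\eps)/(1-\eps)$ and
\[\mathcal Z=\Big\{z\in\C^n:\prod_{k:\,|z_k|>R_k}w_k(|z_k|/\Lambda)\le W\Big\}.\]
Let $g$ have $N$ columns and degree at most $m$ in each variable. If $\|g\|\le M$ on $\mathcal Z$ and $t>M>0$, then
\[\PP(\|g(X)\|\ge t)\le\frac NW\cdot\frac{M^2}{t^2-M^2}.\]
\end{theorem}

The difficulty is that $X$ typically lies outside $\mathcal Z$ when $n$ is large, since a fixed proportion of its coordinates may exceed $R_k$. A union bound over the positions of those coordinates would depend on $n$. Instead we represent multiplication by $g$ on a Hilbert space in which different positions belong to orthogonal subspaces. The sum over positions then becomes a maximum.

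Compressing a multiplication operator and splitting it into a direct sum is also the method of Meller \cite[section 4]{M2}, who follows Fang, for matrices with independent entries. Our weights play the role they have in the Combes--Thomas estimate \cite{CT}, and the positive densities below come from the classical proof of von Neumann's inequality. The additional ingredient is the convex splitting \eqref{convex}, which can be applied to all coordinates at once with no loss in the degree.

We may assume each $X_k$ takes finitely many values. Indeed, $X_k$ is a pointwise limit of finitely valued functions of $X_k$ of no larger modulus, and these satisfy \eqref{moments}. Apply the theorem to them with $M<t'<t$, use Fatou's lemma, and let $t'\to t$. All Hilbert spaces in this chapter are therefore finite dimensional.

\section{Rephrasing with operators}

Fix $k$ and drop it from the notation. Let $\mu$ be the law of $X$. Let $H$ be the space of pairs $(c,u)$, where $c\in\C$ and $u$ is a function on the atoms of $\mu$, with
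\[\|(c,u)\|^2=|c|^2+\E\,|u(X)|^2w(|X|).\]
It has the orthogonal basis $e_*=(1,0)$ and $e_x=(0,1_{\{x\}})$, where $x$ ranges over the atoms. The \emph{weight} of $e_x$ is $w(|x|)$, and that of $e_*$ is $1$. Define
\[J:H\to L^2(\mu),\qquad J(c,u)=c+u-\E u.\]
Since $\|J(c,u)\|_2^2\le|c|^2+\E|u|^2$, the map $J$ is a contraction even when all weights are replaced by $1$.

For a function $\phi$, write $\phi_0=\phi-\phi(0)$ and define operators on $H$ by
\begin{gather*}
A(\phi)(c,u)=\big(\E[\phi_0J(c,u)],\,(c-\E u)\phi_0\big),\qquad D(\phi)(c,u)=(0,\phi_0u),\\
\pi(\phi)=\phi(0)\Id+A(\phi)+D(\phi).
\end{gather*}
If $F=J(c,u)$, then $(A(\phi)+D(\phi))(c,u)=(\E[\phi_0F],\phi_0F)$. Hence
\begin{equation}\label{intertwine}
J\pi(\phi)=\phi J.
\end{equation}
By Cauchy--Schwarz and $|c-\E u|^2\le2\|(c,u)\|^2$, we have $\|A(\phi)\|^2\le3\,\E|\phi_0|^2w$. In particular
\begin{equation}\label{Abound}
\|A(x^a)\|\le\sqrt3\,s^a,\qquad a=1,\dots,m.
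\end{equation}
Finally, write
\begin{equation}\label{convex}
\pi=\eps\pi^0+(1-\eps)\pi^1,\qquad\pi^0(\phi)=\phi(0)\Id+\frac{A(\phi)}\eps,\quad\pi^1(\phi)=\phi(0)\Id+\frac{D(\phi)}{1-\eps}.
\end{equation}

\begin{definition}
A linear map $\sigma$, from polynomials of degree at most $m$ to operators on a Hilbert space, is an \emph{average at radius $R$} if
\[\sigma(\phi)=\int_0^{2\pi}\phi(Re^{i\vartheta})\,Q(\vartheta)\,\frac{d\vartheta}{2\pi}\]
for a continuous positive semidefinite $Q$ with $\int Q\,\frac{d\vartheta}{2\pi}=\Id$.
\end{definition}

\begin{lemma}[both parts are averages]\label{averages}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\pi^0$ is an average at radius $R=5s/\eps$.
\item $\pi^1$ is diagonal in the basis above. On $\C e_x$ it is an average at radius $\Lambda|x|$, and on $\C e_*$ it is an average at radius $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $T_a=\pi^0(x^a)$. By \eqref{Abound}, $\sum_{a=1}^mR^{-a}\|T_a\|\le\sqrt3\sum_{a\ge1}5^{-a}<1/2$. So
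\[Q(\vartheta)=\Id+\sum_{a=1}^mR^{-a}\big(e^{-ia\vartheta}T_a+e^{ia\vartheta}T_a^*\big)\]
is positive, and it reproduces $\pi^0(x^a)$ for $0\le a\le m$.

(ii): On $e_*$, and on $e_0$ if $0$ is an atom, $\pi^1(\phi)$ is multiplication by $\phi(0)$. On $e_x$ with $x\ne0$ it is multiplication by $(\phi(x)-\eps\phi(0))/(1-\eps)$. Let $P_x$ be the Poisson kernel of the circle of radius $\Lambda|x|$ at the point $x$. Then $P_x\ge(\Lambda-1)/(\Lambda+1)=\eps$, so we may take $Q=(P_x-\eps)/(1-\eps)$.
\end{proof}

\section{Bounding the operator by points}

Restore the index $k$, and now let $H=\bigotimes_kH_k$ and $J=\bigotimes_kJ_k$. The weight of a tensor product of basis vectors is the product of their weights. Let $\Pi$ be the orthogonal projection onto the span of those with weight at most $W$. We let $J$ and $\Pi$ act componentwise on $\C^N\otimes H$ and on similar spaces. A tensor product of contractions is a contraction, so $J$ is a contraction for the unweighted norm. Therefore
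\begin{equation}\label{Jbound}
\|JF\|_2\le\|F\|,\qquad\|J(\Id-\Pi)F\|_2\le W^{-1/2}\|(\Id-\Pi)F\|.
\end{equation}
For $g=\sum_ag_ax^a$, define
\[\pi(g)=\sum_ag_a\otimes\bigotimes_k\pi_k(x^{a_k}):\ \C^N\otimes H\to\C^{N'}\otimes H.\]
By \eqref{intertwine}, $J\pi(g)=gJ$.

\begin{lemma}[operator bound]\label{key}
$\|\pi(g)\Pi\|\le M$.
\end{lemma}

\begin{proof}
For $I\subset\{1,\dots,n\}$, define $\pi^I(g)$ like $\pi(g)$, with $\pi_k^0$ for $k\in I$ and $\pi_k^1$ for $k\notin I$. By \eqref{convex},
\[\pi(g)=\sum_I\eps^{|I|}(1-\eps)^{n-|I|}\,\pi^I(g).\]
This is a convex combination, so it suffices to treat one $I$.

Split $H$ into orthogonal subspaces by fixing a basis vector $e_{x_k}$ for each $k\notin I$. Since the $\pi_k^1$ are diagonal, $\pi^I(g)$ respects this splitting. All weights are at least $1$. So a vector in the range of $\Pi$ has components only in subspaces where the weights of the fixed $e_{x_k}$ have product at most $W$.

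On such a subspace, lemma~\ref{averages} gives
\[\pi^I(g)=\int g(z)\otimes Q(z)\,dz,\qquad Q\ge0,\quad\int Q(z)\,dz=\Id.\]
Here $Q$ is the tensor product of the densities in that lemma, and $dz$ is normalized measure on the torus with $|z_k|=R_k$ for $k\in I$ and $|z_k|=\Lambda|x_k|$ for $k\notin I$ (read $|*|=0$). This torus lies in $\mathcal Z$. Hence, for vectors $F,F'$ belonging to this choice of the $e_{x_k}$,
\[|\langle\pi^I(g)F,F'\rangle|\le M\int\|Q^{1/2}F\|\,\|Q^{1/2}F'\|\,dz\le M\|F\|\,\|F'\|.\]
The norm of an orthogonal direct sum is the largest norm of a summand, which finishes the proof.
\end{proof}

\begin{proof}[Proof of theorem~\ref{ineq}]
The adjoint $g(x)^*$ is a polynomial in $\bar x$, and $\mathcal Z$ is invariant under conjugation. So lemma~\ref{key}, applied to $\bar X$, also bounds the operator $\pi(g^*)$ built from the $\pi_k(\bar x^a)$. Put
\[G=\begin{pmatrix}0&g^*\\g&0\end{pmatrix},\qquad T=\begin{pmatrix}0&\pi(g^*)\\\pi(g)&0\end{pmatrix}.\]
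Then $G(x)$ is a Hermitian matrix on $\C^N\oplus\C^{N'}$, $JT=GJ$, and $\|T\Pi\|\le M$.

Step 1: Fix a unit vector $v\in\C^N$. Define
\[F_0=v\otimes e_*\otimes\dots\otimes e_*,\qquad F_j=\Pi TF_{j-1},\qquad\Delta_j=(\Id-\Pi)TF_{j-1}.\]
Each $F_j$ is in the range of $\Pi$, so $\|F_j\|^2+\|\Delta_j\|^2\le M^2\|F_{j-1}\|^2$. Dividing by $M^{2j}$ and summing gives
\begin{equation}\label{telescope}
\|F_j\|\le M^j,\qquad\sum_{j\ge1}M^{-2j}\|\Delta_j\|^2\le1.
\end{equation}

Step 2: Let $Y(x)$ be the spectral projection of $G(x)^2$ for $[t^2,\infty)$. Then $t|Y\xi|\le|YG\xi|$ for every vector $\xi$. Since $GJF_{j-1}=JF_j+J\Delta_j$, \eqref{Jbound} gives
\[t\,\|YJF_{j-1}\|_2\le\|YJF_j\|_2+W^{-1/2}\|\Delta_j\|.\]
We have $JF_0=v$ and $t^{-j}\|JF_j\|_2\to0$. Iterating, and then using Cauchy--Schwarz with \eqref{telescope},
\[\E|Y(X)v|^2\le\frac1W\Big(\sum_{j\ge1}t^{-j}\|\Delta_j\|\Big)^2\le\frac1W\sum_{j\ge1}\Big(\frac Mt\Big)^{2j}=\frac1W\cdot\frac{M^2}{t^2-M^2}.\]

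Step 3: Sum over an orthonormal basis of $\C^N$. Since $G^2=g^*g\oplus gg^*$, the sum of the $|Y(X)v|^2$ counts the singular values of $g(X)$ that are at least $t$. It is therefore at least $1$ when $\|g(X)\|\ge t$.
\end{proof}

\section{Main result for polynomials}

\begin{proof}[Proof of theorem~\ref{main}]
The lower bounds are \eqref{trivial}. Let $X\in\mathcal T_\C(f)$ and take
\[w_k(r)=f_k\big(r/(2K)\big)^{-\theta},\]
which equals $1$ for $r\le2K$. For $j\ge1$, \eqref{D} shows that the event $2^jK\le|X_k|<2^{j+1}K$ has probability at most $2^{-j(2m+\gamma)}f_k(2^j)^\theta$. On this event $w_k(|X_k|)\le f_k(2^j)^{-\theta}$. Omitting null events, for $1\le a\le m$ we get
\[\E|X_k|^{2a}w_k(|X_k|)\le(2K)^{2a}\sum_{j\ge0}2^{-j\gamma}\le(C_0/10)^{2a}.\]
So theorem~\ref{ineq} applies with $\eps=1/2$, $\Lambda=3$ and $R_k=C_0$. Since $C_0\ge6K$ and $f_k(1)=1$, each $z\in\mathcal Z$ satisfies
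\[\mass(z/C_0)\ge\prod_{k:\,|z_k|>C_0}f_k\big(|z_k|/(6K)\big)\ge W^{-1/\theta}.\]
Let $b=B_\C(g(C_0\,\cdot),t/2)$. We may assume $b<1$. Take $b<\delta<1$ and $W=\delta^{-\theta}$. Every $z\in\mathcal Z$ has $\mass(z/C_0)>b$, and hence $\|g(z)\|<t/2$. Theorem~\ref{ineq} with $M=t/2$ gives $\PP(\|g(X)\|\ge t)\le N\delta^\theta/3$. Letting $\delta\searrow b$ proves \eqref{mainC}.

For \eqref{mainR}, suppose $y=u+iv$, with $u,v\in\R^n$, satisfies $\|g(C_0y)\|\ge t/2$. Choose unit vectors $\xi,\eta$ such that
\[\psi(\sigma,\tau)=\big\langle g\big((\sigma u+\tau v)/2\big)\xi,\eta\big\rangle\]
has $|\psi(2C_0,2iC_0)|\ge t/2$. By Bernstein's inequality in each of the two variables, there are $\sigma,\tau\in[-1,1]$ with
\[|\psi(\sigma,\tau)|\ge\tfrac t2(1+4C_0)^{-2d}\ge t/C_1^d.\]
The real point $x=(\sigma u+\tau v)/2$ has $|x_k|\le|y_k|$ for all $k$, so $\mass(x)\ge\mass(y)$. Thus $b\le B_\R(g,t/C_1^d)$.
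\end{proof}

\chapter{Multilinear forms with infinite variance}

This chapter proves (i)$\Rightarrow$(ii) of theorem~\ref{fixed}. The operator $A$ of chapter 2 needed a second moment from every variable. As in Littlewood's mixed norm inequality, we will now charge one block only a first moment. We choose the block whose value is the rarest.

\section{Notation}

Let $\beta=2d/(d+1)<\alpha$. Choose $\nu$ and $\kappa\in(0,1)$ with
\[\max\{1/2,1/\alpha\}<\nu<(1-\kappa)/\beta.\]
Then
\begin{equation}\label{nu}
b\nu<(1-\kappa)(b+1)/2,\qquad b=1,\dots,d.
\end{equation}
In this chapter $C,c>0$ depend only on $d$ and $\alpha$, and may change from line to line.

Consider finitely many variables $y_v$, divided into $d$ blocks. Each has an integer \emph{cost} $\ell_v\ge1$. The cost of a vector or a monomial is the sum of $\ell_v$ over its support. The parameter $p$ always satisfies $p\ge\max_v\ell_v$.

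\begin{definition}
A vector indexed by one block is \emph{small} if $|y_v|\le e^{-\nu\ell_v}$ for all $v$. It is \emph{$p$-sparse} if $|y_v|\le1$ for all $v$ and its cost is at most $p$. A \emph{form of order $b$} is a scalar polynomial that is linear in each of $b$ blocks and independent of the others. It is \emph{$p$-bounded} if its modulus is at most $1$ whenever each block is small or $p$-sparse.
\end{definition}

A form stays $p$-bounded if some variables are set to $0$, or if a block is fixed at a $p$-sparse vector. For $\lambda\ge1$, a $\lambda p$-sparse vector is a sum of at most $2\lambda+1$ vectors that are $p$-sparse. To see this, partition its support into as few sets of cost at most $p$ as possible; at most one of them has cost $\le p/2$. Hence
\begin{equation}\label{scale}
h\text{ is }p\text{-bounded}\ \Longrightarrow\ h/(3\lambda)^d\text{ is }\lambda p\text{-bounded}.
\end{equation}

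For a polynomial $F$, let $\|F\|$ be its $L^2$ norm on the unit torus, so that the monomials are orthonormal. Let $\mathcal P_p$ be the span of the monomials of cost at most $p$. Multiplication by $y_v$ is $U_v+V_v$, where $U_v$ multiplies the monomials that already contain $y_v$ and annihilates the rest. Finally, put
\[\tau_\ell=e^{1-(1-\kappa)\ell},\qquad\tilde h(y)=h\big((\sqrt{\tau_{\ell_v}}\,y_v)_v\big).\]

\section{Moments of bounded forms}

\begin{lemma}[variables already present]\label{old}
Let $v$ range over one block, let $|c_v|\le1$, and let $Z_v$ be linear operators on polynomials in the other blocks. Suppose $\sum_vy_vZ_v$ has norm at most $L$ on $\mathcal P_p$ for each fixed $p$-sparse vector $y$. Then so does $\sum_vc_vU_vZ_v$.
\end{lemma}

\begin{proof}
Write $F\in\mathcal P_p$ as $\sum_\Sigma F_\Sigma$, sorting monomials by the set $\Sigma$ of variables of this block that they contain. The operator preserves this orthogonal splitting, and it acts on $F_\Sigma$ as $\sum_{v\in\Sigma}c_vy_vZ_v$. For fixed $y_v$ on the unit circle, the vector $(c_vy_v)_{v\in\Sigma}$ is $p$-sparse. Apply the hypothesis and integrate over these $y_v$.
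\end{proof}

\begin{lemma}[multiplication bound]\label{mult}
If $h$ is a $p$-bounded form, then $\|\tilde hF\|\le C\|F\|$ for all $F\in\mathcal P_p$.
\end{lemma}

\begin{proof}
We induct on the order $b$, for all $p$ at once. The case $b=0$ is trivial. Sort the monomials of $h$ by the largest cost $\ell$ among their variables, and by the first block in which that cost occurs. There are at most $d$ pieces for each $\ell$. Each is obtained from $h$ by setting variables to $0$, so each is $p$-bounded. It suffices to prove the bound $Ce^{-c\ell}$ for one piece.

Write the piece as $\sum_vy_vh_v$. From here on $v$ ranges over the variables of cost $\ell$ in the distinguished block. With $Z_v=\tilde h_v$, the operator to be estimated is
\[\sqrt{\tau_\ell}\,\sum_v(U_v+V_v)Z_v.\]
By \eqref{scale} and the induction hypothesis, for $\lambda\ge1$ and each fixed $\lambda p$-sparse vector $y$,
\begin{equation}\label{ind}
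\Big\|\sum_vy_vZ_vF\Big\|\le C\lambda^d\|F\|,\qquad F\in\mathcal P_{\lambda p}.
\end{equation}
So $\sum_vU_vZ_v$ has norm at most $C$ on $\mathcal P_p$, by lemma~\ref{old}.

We turn to $\sum_vV_vZ_v$. Since $\nu>1/2$, the quantity $e^{\nu j}\sqrt{\tau_j}$ increases with $j$. All variables of the piece have cost at most $\ell$. Testing it on small vectors therefore shows that, on the torus,
\[\sum_v|Z_v|\le\Gamma:=e^{\nu\ell}\big(e^{\nu\ell}\sqrt{\tau_\ell}\big)^{b-1}.\]
The operator maps $\mathcal P_p$ into $\mathcal P_{(d+1)p}$. Take $F\in\mathcal P_p$ and $F'\in\mathcal P_{(d+1)p}$, and expand $F=\sum_ay^aF_a$ and $F'=\sum_ay^aF'_a$ in monomials of the distinguished block. By Cauchy--Schwarz,
\begin{align}
\Big|\Big\langle\sum_vV_vZ_vF,F'\Big\rangle\Big|&\le\sum_a\sum_{v:\,a_v=0}\int|Z_v|\,|F_a|\,|F'_{a+1_v}|\nonumber\\
&\le\Gamma^{1/2}\|F\|\Big(\sum_a\int\sum_{v:\,a_v\ge1}|Z_v|\,|F'_a|^2\Big)^{1/2}.\label{CS}
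\end{align}

Claim: the integral indexed by $a$ in \eqref{CS} is at most $C\|F'_a\|^2$.

We may assume that $\|F'_a\|=1$ and that $\Sigma=\{v:a_v\ge1\}$ has $u\ge1$ elements. Note that $u\ell\le(d+1)p$. For $\sigma\in\{\pm1\}^\Sigma$ let $Z_\sigma=\sum_{v\in\Sigma}\sigma_vZ_v$. Considering real and imaginary parts, $\sum_{v\in\Sigma}|Z_v|\le2\max_\sigma|Z_\sigma|$. Jensen's inequality for the probability density $|F'_a|^2$ gives
\[\int\max_\sigma|Z_\sigma|\,|F'_a|^2\le\Big(\sum_\sigma\|Z_\sigma^uF'_a\|^2\Big)^{1/(2u)}.\]
Each multiplication by $Z_\sigma$ adds at most $(d-1)\ell$ to the cost of a monomial. So $Z_\sigma^jF'_a\in\mathcal P_{d(d+1)p}$ for $j\le u$. Applying \eqref{ind} $u$ times with $\lambda=d(d+1)$ bounds the right side by $(2^uC^{2u})^{1/(2u)}=\sqrt2\,C$. This proves the claim.

The piece thus has norm at most $C\sqrt{\tau_\ell}\,(1+\sqrt\Gamma)$. By \eqref{nu},
\[\tau_\ell\,\Gamma=e^{b\nu\ell}\,\tau_\ell^{(b+1)/2}\le Ce^{-c\ell},\]
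which completes the induction.
\end{proof}

\begin{lemma}[moment bound]\label{moment}
Let $p$ be an integer and $h$ a $p$-bounded form. Let $\delta_v\in\{0,1\}$ have $\rho_v:=\PP(\delta_v=1)\le e^{1-\ell_v}$, and let $\omega_v$ be uniform on the unit circle, all independent. Then $\|h((\delta_v\omega_v)_v)\|_{2p}\le C$.
\end{lemma}

\begin{proof}
For $F=\sum_ac_ay^a$, define $\|F\|_*^2=\sum_a|c_a|^2\prod_{v:\,a_v\ge1}\tau_{\ell_v}$. In the basis of monomials normalized for this norm, multiplication by $y_v$ has the matrix of
\[U_v+\sqrt{\tau_{\ell_v}}\,V_v=\sqrt{\tau_{\ell_v}}\,(U_v+V_v)+(1-\sqrt{\tau_{\ell_v}})\,U_v,\]
where $|1-\sqrt{\tau_{\ell_v}}|\le1$. Expand $h$ by choosing one of the two summands on the right in each block. There are at most $2^d$ terms. On $\mathcal P_{\lambda p}$, lemma~\ref{old} replaces the blocks carrying the second summand, one at a time, by fixed $\lambda p$-sparse vectors. Then \eqref{scale} and lemma~\ref{mult} bound what remains. Hence
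\[\|hF\|_*\le C\lambda^d\|F\|_*,\qquad F\in\mathcal P_{\lambda p}.\]

Multiplication never lowers the cost of a monomial. So the projection of $h^p$ onto $\mathcal P_{\lambda p}$ can be computed by projecting after each multiplication, and its $*$-norm is at most $(C\lambda^d)^p$.

Write $h^p=\sum_ac_ay^a$ and note that $\rho_v\le\tau_{\ell_v}e^{-\kappa\ell_v}$. Sorting monomials by the least integer $\lambda\ge1$ for which they lie in $\mathcal P_{\lambda p}$,
\begin{align*}
\E|h(\delta\omega)|^{2p}=\sum_a|c_a|^2\prod_{v:\,a_v\ge1}\rho_v&\le\sum_{\lambda\ge1}e^{-\kappa(\lambda-1)p}(C\lambda^d)^{2p}\\
&\le\Big(C^2\sum_{\lambda\ge1}e^{-\kappa(\lambda-1)}\lambda^{2d}\Big)^p.\qedhere
\end{align*}
\end{proof}

\section{Main result for multilinear forms}

\begin{proof}[Proof of theorem~\ref{fixed}, (i)$\Rightarrow$(ii)]
Let $g\ne0$ and $X\in\mathcal T_\C(f)$. Fix an integer $p\ge1$ and put
\[M=\sup\{|g(z)|:z\in\C^n,\ \mass(z)\ge e^{-dp}\}.\]
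Let $j_k\ge1$ be the least $j$ with $f_k(2^j)\le e^{-p}$. Put $X'_k=X_k1_{\{|X_k|<2^{j_k}\}}$ and $X''_k=X_k-X'_k$. Since $\beta<\alpha$,
\begin{equation}\label{beta}
\E|X_k|^\beta\le C,\qquad\E|X''_k|^\beta\le\sum_{j\ge j_k}2^{(j+1)\beta}\min\{e^{-p},2^{-\alpha j}\}\le Ce^{-cp}.
\end{equation}

Step 1: $\|g(X')\|_{2p}\le CM$.

Introduce variables $v=(k,j)$ for $0\le j<j_k$, each in the block of $k$, with
\[\rho_v=f_k(2^j),\qquad\ell_v=1+\lfloor\log(1/\rho_v)\rfloor\le p.\]
Then $e^{-\ell_v}\le\rho_v\le\min\{e^{1-\ell_v},2^{-\alpha j}\}$. Let $\Phi(y)_k=\sum_j2^{j+1}y_{(k,j)}$. If a block $y$ is small, the coordinates of $\Phi(y)$ are bounded by $C$, because $\nu\alpha>1$. If it is $p$-sparse, then $|\Phi(y)_k|\le4\cdot2^j$ for the largest $j$ with $y_{(k,j)}\ne0$, so $\mass(\Phi(y)/4)\ge e^{-p}$. Hence $(g\circ\Phi)/(CM)$ is $p$-bounded. This remains true if some blocks of $g$ are first fixed at the means $\E X'_k$, which are bounded by \eqref{beta}.

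Take $\delta,\omega$ as in lemma~\ref{moment}. We claim that for all complex $a_k$,
\begin{equation}\label{compare}
\Big\|\sum_ka_k(X'_k-\E X'_k)\Big\|_{2p}\le C\Big\|\sum_ka_k\Phi(\delta\omega)_k\Big\|_{2p}.
\end{equation}
The variable $L_k=\max_j2^{j+1}\delta_{(k,j)}$ stochastically dominates $|X'_k|$. By symmetrization and the contraction principle, the left side is at most $C\|\sum_ka_kL_k\omega_k\|_{2p}$, with independent uniform phases $\omega_k$. On the right side, condition on $\delta$ and average over all phases except, for each $k$, that of the largest nonzero term of $\Phi(\delta\omega)_k$. Jensen's inequality then gives \eqref{compare}.

Split each block of $X'$ into its mean and its centered part. In each of the $2^d$ resulting terms, use \eqref{compare} on the centered blocks one at a time, conditionally on the others. Lemma~\ref{moment} then completes step 1.

Step 2: $\|g(X)-g(X')\|_\beta\le CMe^{-cp}$.

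The difference is a sum of $d$ values of $g$. In each, one block comes from $X''$ and the others from $X$ or $X'$. Split every block into its mean and its centered part, and consider a term with $b$ centered blocks. It is a form of order $b$ in those blocks. The unit polydisc has mass $1$, so the maximum of this form on it is at most $M$ times the product of the $\ell_\infty$ norms of the mean blocks. Since $2b/(b+1)\le\beta$, the Bohnenblust--Hille inequality bounds the $\ell_\beta$ norm of its coefficients by $C$ times that quantity (trivially so if $b=0$). Now apply the von Bahr--Esseen inequality to each centered block. By \eqref{beta}, the block from $X''$ contributes a factor $Ce^{-cp}$, and every other block contributes a factor $C$.

Step 3: By Markov's inequality and the first two steps, there is $C_2=C_2(d,\alpha)$ with
\[\PP(|g(X)|\ge C_2M)\le Ce^{-cp}.\]
Let $b_0=B_\R(g,t/(2^dC_2))$. If $e^{-dp}>b_0$, then splitting each block into its real and imaginary parts shows $M\le t/C_2$. Hence $S_\C(g,t)\le Ce^{-cp}$ for every such $p$. Take the largest one, or let $p\to\infty$ if $b_0=0$. This gives $S_\C(g,t)\le Cb_0^{c/d}$. If there is no such $p$, then $b_0\ge e^{-d}$ and the bound is trivial.
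\end{proof}

\chapter{Optimality and Schur multipliers}

\section{Forms with random signs}

Both counterexamples use the Kahane--Salem--Zygmund construction. Take $d$ blocks of size $q\ge2$, so that $n=dq$, and let $L>1$. Choose all $q^d$ coefficients of a $d$-linear form to be independent random signs. Since $4^n\cdot2e^{-2n}<1$, Hoeffding's inequality gives a choice $g$ with
\begin{equation}\label{KSZ}
|g(x)|\le2\sqrt{dq}\,\prod_{i=1}^d\|x^i\|_2\qquad\text{for all }x\in\{\pm1,\pm L\}^n.
\end{equation}
Let every $f_k$ equal $1$ on $[0,1]$, $\rho:=L^{-\alpha}$ on $(1,L]$, and $0$ beyond $L$. Then $f_k(r)\le r^{-\alpha}$. Let $X_k=L$ with probability $\rho$, and $X_k=0$ otherwise. When exactly one coordinate of each block is nonzero, $|g(X)|=L^d$. So if $\rho\le1/q$,
\begin{equation}\label{Slower}
S_\R(g,L^d)\ge\big(q\rho(1-\rho)^{q-1}\big)^d\ge(q\rho/e)^d.
\end{equation}
We also use that the maximum of $|g|$ on a real box is attained at a vertex.

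\begin{proof}[Proof of theorem~\ref{fixed}, (ii)$\Rightarrow$(i)]
Decreasing $\alpha$ enlarges the class of tails, so it suffices to disprove (ii) for $\alpha=2d/(d+1)$. Given $C$, choose $A\ge1$ with $A^d>2C\sqrt d$, and take $L=Aq^{1/\alpha}$. By \eqref{KSZ}, on $[-1,1]^n$ we have $|g|\le2\sqrt d\,q^{(d+1)/2}<L^d/C$. Hence $B_\R(g,L^d/C)\le\rho\to0$ as $q\to\infty$. But \eqref{Slower} gives $S_\R(g,L^d)\ge(A^{-\alpha}/e)^d$ for all $q$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{optimal}]
First let $m=1$. Choose $\eta\in(0,1)$ with $\theta(1-\eta)>1-2/\alpha$, and then $A\ge1$ with $A/(2C)\ge(2A)^{1-\eta}$. Take $d=q$ and $L=A\sqrt q$. Then $\rho\le1/q$ and $q=\rho^{-2/\alpha}/A^2$.

Consider a real point of positive mass with $j$ coordinates of modulus greater than $1$, of which $j_i$ lie in block $i$. Its mass is $\rho^j$. It lies in a box whose vertices belong to $\{\pm1,\pm L\}^n$ and satisfy
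\[\|x^i\|_2^2\le q(1+j_iA^2)\le q(2A)^{2j_i}.\]
By \eqref{KSZ} and $2q\le2^d$, we have $|g|\le2^dq^{d/2}(2A)^j$ at this point. So $|g|\ge L^d/C^d$ forces $j\ge(1-\eta)d$. With \eqref{Slower}, this gives
\[B_\R(g,L^d/C^d)^\theta\le\rho^{\theta(1-\eta)d},\qquad S_\R(g,L^d)\ge\Big(\frac{\rho^{1-2/\alpha}}{eA^2}\Big)^d.\]
For large $q$, the second bound exceeds $C$ times the first.

For general $m$, run this construction with $\alpha/m$ and $C^m$. Then use the polynomial $g(x_1^m,\dots,x_n^m)$, the tails $f_k(r^m)$ and the variables $X_k^{1/m}$. The lower bound \eqref{Slower} is unchanged, and the one point bound does not increase.
\end{proof}

\section{Solving example 2}\label{schur}

Let all tails equal $\min\{1,e^{1-r^b}\}$ with $b\ge1$. The sub-exponential case is $b=1$ and the sub-gaussian case is $b=2$. For $d$-linear $g$ and $I\subset\{1,\dots,d\}$, let
\[\|g\|_I=\max\big\{\|g(x)\|:x\text{ real},\ \|x^i\|_b\le1\text{ for }i\in I,\ \|x^i\|_\infty\le1\text{ for }i\notin I\big\}.\]
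When the blocks are matrices, $\|\cdot\|_b$ and $\|\cdot\|_\infty$ are entrywise norms.

\begin{corollary}
Let $g\ne0$ be $d$-linear with $N$ columns, and let the tails be as above. For $p>0$, put $t_p=\max_I(p/d)^{|I|/b}\|g\|_I$. Then, with an absolute constant $C$,
\[S_\R(g,t_p)\ge e^{-p},\qquad S_\C(g,C^dt_p)\le Ne^{-p}.\]
\end{corollary}

\begin{proof}
Here $-\log\mass(x)=\sum_k(|x_k|^b-1)_+$. Choose $I$ attaining $t_p$ and a point attaining $\|g\|_I$. Multiply its blocks in $I$ by $(p/d)^{1/b}$. The new point has mass at least $e^{-p}$ and $\|g\|=t_p$, so the first inequality follows from \eqref{trivial}.

Conversely, let $x$ be real with $\mass(x)\ge e^{-p}$. Put $p_i=-\log\mass(x^i)$, so that $\sum_ip_i\le p$. Write $x^i=u^i+v^i$, where $u^i$ keeps the coordinates of modulus at most $2$. Then $\|v^i\|_b^b\le2p_i$, and so
\[\|u^i\|_\infty\le2,\qquad\|v^i\|_b\le2(p/d)^{1/b}e^{dp_i/p}.\]
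Expanding $g(x)$ into $2^d$ terms gives $\|g(x)\|\le(4e)^dt_p<11^dt_p$. Hence $B_\R(g,11^dt_p)\le e^{-p}$. Condition \eqref{D} holds with $m=\gamma=\theta=1$ and $K=4$, so \eqref{mainR} gives the second inequality.
\end{proof}

Take $g=\operatorname{Tr}\mathfrak M$, for which $N=1$. Negating the first block changes the sign of $g$, so the lower bound also holds without absolute values. Thus, for every real symbol with $g\ne0$, every matrix size, every $d$ and every $p>0$,
\[\sup_{X\in\mathcal T_\R(f)}\PP\big(\operatorname{Tr}\mathfrak M(X)\ge C^dt_p\big)\le e^{-p}\le\sup_{X\in\mathcal T_\R(f)}\PP\big(\operatorname{Tr}\mathfrak M(X)\ge t_p\big).\]
This answers the question of \cite{H1} on signed symbols up to a dilation of the entries by an absolute constant. Listing the entries of $\mathfrak M$ in one column gives the corresponding statement for its Hilbert--Schmidt norm, again with $N=1$. For its operator norm $N$ is the matrix size, and the exponents in the two bounds agree within a factor $2$ once $p\ge2\log N$.

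\end{document}
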